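# Tight Approximability of Growing Linear Consensus Networks from Weighted Candidate Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the network synthesis problem of Siami and Motee: add exactly $k$ links, taken from an arbitrary candidate set with prescribed weights, to a connected weighted consensus network of $n$ agents so as to minimize a systemic performance measure. We determine the best approximation factor attainable in polynomial time, up to $n^{\varepsilon}$, for every measure that is a symmetric norm of the reciprocal Laplacian eigenvalues. For the spectral zeta function $\zeta_q$, $1\le q\le\infty$, the factor $n^{2-1/q-\varepsilon}$ is unattainable unless P = NP. This holds even if the original graph is a tree, all candidates have the same weight, and $n^{1-\varepsilon}$ extra links are allowed. Conversely, one deterministic polynomial-time algorithm selects exactly $k$ links that are within $O(n^{2-1/q})$ of optimal for all $q$ at once. In particular, the optimal exponent is $1$ for total effective resistance and $2$ for algebraic connectivity.

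## I. Introduction

The ability of a consensus network to reject disturbances is governed by the Laplacian spectrum of its coupling graph. A designer can improve this spectrum by installing new links, but often cannot choose their locations or strengths freely. It is then natural to ask how close an efficient design procedure can come to the best admissible choice.

Siami and Motee [1] posed this design problem for their class of systemic performance measures, with an arbitrary set of weighted candidate links. They derived a spectral lower bound on the optimal cost and proposed a linearization method and a greedy method. For a supermodular subclass of measures, they showed that the greedy method obtains a $1-1/e$ fraction of the best improvement. Their simulations found it nearly optimal for other measures as well, which they attributed to convexity and monotonicity. We show that, in the worst case, these properties leave every efficient method far from optimal, and we determine how far.

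Exact optimization is NP-hard for algebraic connectivity [2] and for total effective resistance [3]. Constant-factor hardness is known for the gain in the logarithm of the number of spanning trees [4]. For algebraic connectivity, [5] gives a guarantee that uses $O(k)$ reweighted links and degrades with the optimal value, and [6] shows that the natural convex relaxation has gap $\Omega(n/k)$. For total effective resistance, [7] obtains a constant factor, with an additive error, using $(2+\varepsilon)k$ links. That result assumes unit weights and that every missing link is a candidate. In the same setting, the greedy method can lose a factor $\Omega(n^{1/10})$ [8]. Results on A-optimal design give a factor $O(n)$ when there is no original graph and $k\ge n-1$ [9]. For the general problem of [1] with cost $\zeta_q$, we know of no earlier polynomial-factor hardness result and no earlier algorithm with the guarantees given here.

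Our first contribution is a lower bound (Section V). It is NP-hard to distinguish networks that can be grown to algebraic connectivity $n^{-\varepsilon}$ from networks that cannot be grown beyond $n^{-2+\varepsilon}$. The reduction builds on the forbidden-pairs path problem [10]. The link budget forces a tree, and the links of the original graph then act as forbidden pairs.

Our second contribution is an algorithm with matching exponents that never exceeds the budget (Sections VI and VII). A local search first finds a good network that may have too many strong links but has few weak ones. A pruning method then restores the budget, and its loss is charged to the spectral bound of [1]. Table I summarizes the results.

**Table I.** Factor $O(n^{\alpha})$ is achieved in polynomial time. Factor $n^{\alpha-\varepsilon}$ is not achievable for any $\varepsilon>0$ unless P = NP.

| Systemic performance measure | Exponent $\alpha$ |
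|---|---|
| Total effective resistance ($n\zeta_1$) | $1$ |
| Spectral zeta function $\zeta_q$, $q\ge1$ | $2-1/q$ |
| Hankel norm $1/(2\lambda_2)$ | $2$ |
| $\mathcal H_p$-norm, $2\le p\le\infty$ | $2-3/p$ |
| Transient output covariance $\tau_t$, with $t$ part of the input | $1$ |

## II. Preliminaries and Definitions

### A. Mathematical Background

Graphs are undirected and have positive link weights. We identify a graph with its Laplacian. A connected graph $L$ on a set $\mathcal V$ of $n\ge2$ nodes has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and pseudo-inverse $L^\dagger$. Put $\zeta_1(L)=\operatorname{Tr}L^\dagger$ and $M_n=I-\frac1n\mathbf 1\mathbf 1^{\mathsf T}$.

For a pair $e=\{x,y\}$, let $b_e$ be the difference of the unit vectors at $x$ and $y$. The effective resistance is $R_L(e)=b_e^{\mathsf T}L^\dagger b_e$. To *short* a set $F$ of pairs is to merge the two nodes of each pair and discard loops. The result is the *quotient* $L/F$, whose nodes are classes of a partition of $\mathcal V$.

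We use the following classical facts [11].

- Effective resistance is a metric and equals the least energy of a unit flow between the two nodes.
- It does not increase when links are added or pairs are shorted (Rayleigh monotonicity).
- In a connected graph, the sum of weight times effective resistance over all links is the number of nodes minus one (Foster's theorem).

Apply Foster's theorem to each component of the subgraph induced by a node set $X$ in a connected graph $Q$. Rayleigh monotonicity then gives
$$\sum_{\text{links } e\text{ inside }X}w(e)R_Q(e)\le |X|. \tag{1}$$

For a quotient $Q$ of $L$, define
$$K(Q)=\frac1{2n}\sum_{x,y\in\mathcal V}R_Q(x,y),$$
where each node stands for its class. Then $K(L)=\zeta_1(L)$. By contrast, $\zeta_1(Q)$ refers to the Laplacian of $Q$ itself, in which each class counts once. It is zero if there is only one class.

**Lemma 1.** *Let $Q$ be a quotient of a connected graph $L$, and let $e$ be a pair of nodes. Then*

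*(a) $K(Q)\le K(Q/e)+\frac n2R_Q(e)$;*

*(b) $R_Q(e)\le2\zeta_1(Q)$;*

*(c) $\zeta_1(Q)\le\zeta_1(L)$.*

*Proof.* (a) We may assume that $e$ joins different classes. Shorting $e$ lowers $R_Q(x,y)$ by $(b_{xy}^{\mathsf T}Q^\dagger b_e)^2/R_Q(e)$. The potential $Q^\dagger b_e$ takes its extreme values at the ends of $e$, so this decrease is at most $R_Q(e)$.

(b) This follows from $\|b_e\|^2\le2$.

(c) Write $Q=P^{\mathsf T}LP$, where the columns of $P$ are the indicators of the classes. Since $\|Pf\|\ge\|f\|$, the Courant–Fischer theorem gives $\lambda_i(Q)\ge\lambda_i(L)$ for every index $i$ of $Q$. ∎

### B. Noisy Linear Consensus Networks

The networks considered in [1] have dynamics
$$\dot x=-Lx+\xi,\qquad y=M_nx,$$
where $\xi$ is a disturbance and $y$ is the deviation from consensus. The squared $\mathcal H_2$-norm of this system is $\zeta_1(L)/2$, and its Hankel norm is $1/(2\lambda_2)$. A *systemic performance measure* is a function of $L$ that is convex, orthogonally invariant, and nonincreasing in the semidefinite order.

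## III. Norm-Type Systemic Performance Measures

**Definition 1.** For each $n$, fix a norm on $\mathbb R^{n-1}$ that is invariant under permutations and sign changes, scaled so that $\|(1,0,\dots,0)\|=1$. The associated *norm-type measure* and its *scale* are
$$\rho(L)=\|(\lambda_2^{-1},\dots,\lambda_n^{-1})\|,\qquad \kappa_n=\|(1,\dots,1)\|.$$

These measures are systemic, because $L\mapsto L^\dagger$ is matrix convex and decreasing on connected Laplacians. The $\ell_q$ norm gives the spectral zeta function $\zeta_q$, with $\kappa_n=(n-1)^{1/q}$. In particular, $\zeta_\infty=1/\lambda_2$.

**Lemma 2.** *Every norm-type measure satisfies*
$$\max\Big\{\frac1{\lambda_2},\ \frac{\kappa_n\zeta_1(L)}{n-1}\Big\}\le\rho(L)\le\min\Big\{\frac{\kappa_n}{\lambda_2},\ \zeta_1(L)\Big\}.$$

*Proof.* The norm is monotone in the absolute values of the entries, which gives both bounds involving $\lambda_2$. The triangle inequality gives $\rho\le\zeta_1$. Averaging the vector over all permutations gives the remaining bound. ∎

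## IV. The Network Growing Problem

An instance consists of a connected graph $L$, a set $\mathcal E_c$ of $m$ candidate links with weights $\varpi(e)>0$, and a budget $1\le k\le m$. All weights are rational. For $S\subseteq\mathcal E_c$, put $L_S=\sum_{e\in S}\varpi(e)b_eb_e^{\mathsf T}$. The optimal cost is
$$\mathbf r_k^*=\min\{\rho(L+L_S):S\subseteq\mathcal E_c,\ |S|=k\}.$$
An algorithm has *factor* $C$ if its output always costs at most $C\,\mathbf r_k^*$. By monotonicity, a set with fewer than $k$ links can be completed arbitrarily.

For $j\ge0$, define
$$\varrho_j(L)=\sum_{i=j+2}^n\lambda_i^{-1},$$
where an empty sum is zero. Eigenvalue interlacing gives the spectral bound of [1, Theorem 2]:
$$\zeta_1(L+L_S)\ge\varrho_k(L)\quad\text{whenever }|S|\le k. \tag{2}$$

## V. Fundamental Limits on Polynomial-Time Synthesis

We first turn satisfiability into a gap in algebraic connectivity. We assume that no clause contains a variable together with its negation.

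**Theorem 1.** *Given a 3-CNF formula with $h$ clauses and an integer $N\ge2$, one can construct, in time polynomial in $h$ and $N$, an instance with $n=Ns+1$ nodes, where $s\le9h^2$ depends only on the formula. The original graph is a tree with weights in $\{1,n^{-3}\}$. All candidates have weight $n^2$, and none is a link of that tree. Moreover:*

*(a) if the formula is satisfiable, some $k$ candidates give $\lambda_2\ge1/(4s^2)$;*

*(b) if it is not, every set of at most $k+N/2$ candidates gives $\lambda_2\le96/N^2$.*

*Proof.* Say that two literal occurrences *conflict* if one is the negation of the other.

A *block* has junction nodes $z_0,\dots,z_h$. For each occurrence $o$ in clause $j$, it has a path of candidate links from $z_{j-1}$ to $z_j$, called the *route* of $o$. The interior of this route consists of one dummy node and one node $(o,o')$ for each $o'$ that conflicts with $o$. For every conflict, join $(o,o')$ to $(o',o)$ by an original link of weight $1$. A block has $s+1$ nodes, where $s\le4h+9h(h-1)\le9h^2$.

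Chain $N$ blocks by identifying $z_h$ of each with $z_0$ of the next. The links of weight $1$ form a matching $B$ that contains no candidate. The candidate graph is connected and has diameter at least three, so its complement is connected. Extend $B$ to a spanning tree of that complement, giving the new links weight $n^{-3}$. This tree is $L$. Set
$$k=n-1-|B|.$$

(a) Choose a true occurrence in each clause. Let $P$ be the path that follows their routes through all blocks. No link of $B$ has both ends on $P$, so $P\cup B$ is a forest. Extend it by candidates to a spanning tree. This tree contains exactly $k$ candidates.

Take $f\in\mathbb R^n$. Let $E$ be its Laplacian quadratic form on this tree, and let $E_i$ be the contribution of block $i$. Let $z$ be the first node of $P$. A node $v$ of block $i$ reaches $P$ through at most $s$ tree links of that block, each of weight at least $1$. The total resistance of $P$ is at most $1/n$. By Cauchy–Schwarz,
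$$(f_v-f_z)^2\le2sE_i+2E/n.$$
Summing over the $s$ nodes other than $z_0$ in each block gives
$$\|M_nf\|^2\le\sum_v(f_v-f_z)^2\le(2s^2+2)E\le4s^2E.$$
The augmented network contains the tree, which proves (a).

(b) Let $|S|\le k+N/2$. The links of $L$ outside $B$ have total weight at most $n^{-2}$. If $S\cup B$ does not connect all nodes, the indicator $f$ of a component has $\|M_nf\|^2\ge1/2$. Hence $\lambda_2\le2/n^2$.

Otherwise $S\cup B$ is connected within every block, because blocks meet only at cut nodes. Each block therefore has at least $s$ of its links. Since $|S\cup B|\le Ns+N/2$, some $N'\ge N/2$ blocks have exactly $s$ links and are trees.

In such a block, the tree path from $z_0$ to $z_h$ uses a link of $B$. If it did not, it would follow one complete route for each clause. Two of the corresponding occurrences would conflict, since the formula is unsatisfiable. Their link in $B$ would then close a cycle.

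Select one link of $B$ on this path in each of the $N'$ blocks. Deleting the selected links splits $S\cup B$ into $N'+1$ consecutive components. Let $f$ take the values $0,1,\dots,N'$ on them. Then
$$f^{\mathsf T}(L+L_S)f\le N'+n^{-2}N'^2\le2N',\qquad \|M_nf\|^2\ge\sum_{i=0}^{N'}\Big(i-\frac{N'}2\Big)^2\ge\frac{N'^3}{12}.$$
Thus $\lambda_2\le24/N'^2\le96/N^2$. ∎

The next result also refers to the Exponential Time Hypothesis (ETH). It implies that satisfiability of 3-CNF formulas with $h$ clauses cannot be decided in time $2^{o(h)}$ [12].

**Theorem 2.** *Let $\rho$ be a norm-type measure, and let $\omega(n)=n^\varepsilon$ for a fixed $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm always returns a set $S\subseteq\mathcal E_c$ with*
$$|S|\le k+\frac n{\omega(n)},\qquad \rho(L+L_S)\le\frac{n^2}{\kappa_n\,\omega(n)}\,\mathbf r_k^*.$$
*This holds even on the instances of Theorem 1. Under ETH, it also holds with $\omega(n)=(\log_2n)^9$.*

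*Proof.* Suppose that such an algorithm exists. Given a formula, choose $N$ so that $\omega(n)>1536s^4$, and run the algorithm on the instance of Theorem 1. Since $n\le2Ns$, the output has at most $k+N/2$ links.

If the formula is satisfiable, Lemma 2 gives $\mathbf r_k^*\le4s^2\kappa_n$. The output then satisfies
$$\frac1{\lambda_2}\le\rho(L+L_S)\le\frac{16s^4N^2}{\omega(n)}<\frac{N^2}{96}.$$
If the formula is unsatisfiable, then $1/\lambda_2\ge N^2/96$. A definiteness test on a rational matrix distinguishes these cases in polynomial time.

For $\omega(n)=n^\varepsilon$, we can take $N$ polynomial in $h$, so P = NP. For $\omega(n)=(\log_2n)^9$, we can take $N=2^{O(h^{8/9})}$, which contradicts ETH. ∎

## VI. A Pruning Method

This section shows how to reduce any set of strong links to a prescribed size.

**Theorem 3.** *Let $L$ be connected, let $H$ be a set of weighted links, and let $k\ge0$ be an integer. One can find in polynomial time a set $F\subseteq H$ with $|F|\le k$ and*
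$$\zeta_1(L+L_F)\le n\Big(160\,\varrho_k(L)+15\,\zeta_1(L+L_H)+\frac12\sum_{e\in H}\frac1{\varpi(e)}\Big).$$

The proof needs a certificate for large eigenvalues that survives shorting. We obtain it from Cholesky elimination with the classical largest-diagonal pivot rule.

**Lemma 3.** *One can order the nodes $v_1,\dots,v_n$ in polynomial time so that, for $i<n$, every nonempty $X\subseteq\{v_1,\dots,v_i\}$ has cut weight $\mathbf 1_X^{\mathsf T}L\mathbf 1_X\ge\lambda_{n-i+1}/2$.*

*Proof.* Let $L^{(i)}$ be the Schur complement obtained by eliminating $v_1,\dots,v_{i-1}$. It is a Laplacian. Choose $v_i$ to have its largest diagonal entry, denoted $\delta_i$.

The value $x^{\mathsf T}L^{(i)}x$ is the minimum of $f^{\mathsf T}Lf$ over all extensions $f$ of $x$ to $\mathcal V$. The minimizing extensions form a subspace of dimension $n-i+1$. So some nonzero one satisfies
$$f^{\mathsf T}Lf\ge\lambda_{n-i+1}\|f\|^2\ge\lambda_{n-i+1}\|x\|^2.$$
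By Gershgorin's theorem, $2\delta_i\ge\lambda_{\max}(L^{(i)})\ge\lambda_{n-i+1}$.

Let $j\le i$ be the largest index in $X$. Then $\mathbf 1_X$ extends the unit vector at $v_j$ from $\{v_j,\dots,v_n\}$. Its cut weight is therefore at least $\delta_j\ge\lambda_{n-j+1}/2\ge\lambda_{n-i+1}/2$. ∎

*Proof of Theorem 3.* We may assume $k\le n-1$. The method maintains a set $F$ of accepted links and a set $W$ of pairs that are shorted only provisionally. It works in the quotient $Q=L/(F\cup W)$, with remaining budget $k'=k-|F|$.

Some classes of $Q$ are *marked*. Let $\nu$ be their number, and let $D$ be the sum of their weighted degrees in $Q$.

**Table II.** Pruning method.

> *Start* with $F=W=\emptyset$, and mark $v_1,\dots,v_{n-1-k}$. Repeatedly apply the first applicable rule. Here $T$ is a spanning forest of the multigraph that $H$ forms on the current classes.
>
> 1. If $|T|\le k'$, add $T$ to $F$ and stop.
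> 2. If a link of $H$ joins two different unmarked classes, add it to $F$. The merged class is unmarked.
> 3. If two different classes have resistance at most $40\nu/D$ in $Q$, add a pair representing them to $W$. Mark the merged class exactly when both were marked. If neither was, unmark one other class.
> 4. Otherwise, add to $F$ all but $|T|-k'$ pendant links of $T$, chosen as in Step 2 below, and stop.

*Step 1: Invariants.* There are always exactly $k'+1\ge1$ unmarked classes. Rule 2 preserves $\nu$, and Rule 3 lowers it by one. If $T$ has $c$ components, counting isolated classes, then
$$|T|-k'=\nu+1-c.$$
Whenever Rule 1 fails, we therefore have $1\le c\le\nu$ and $|T|-k'\le\nu$.

The marked classes are disjoint subsets of $\{v_1,\dots,v_{n-1-k}\}$, so their largest indices are distinct. For $\nu\ge1$, Lemma 3 gives
$$D\ge\frac12\sum_{j=1}^{\nu}\lambda_{k+1+j}\ge\frac\nu4\,\lambda_{k+1+\lceil\nu/2\rceil}.$$
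With $\beta_\nu=4/\lambda_{k+1+\lceil\nu/2\rceil}$, it follows that
$$\frac\nu D\le\beta_\nu,\qquad\sum_{\nu=1}^{n-1-k}\beta_\nu\le8\varrho_k(L). \tag{3}$$

*Step 2: The choice in Rule 4.* Call an unmarked class of degree one in $T$ a *leaf*. Since Rule 2 fails, every neighbor in $T$ of an unmarked class is marked.

At most $c\le\nu$ classes are isolated in $T$. Suppose that $a$ unmarked classes have degree at least two. Together with the marked classes, they span a forest with at least $2a$ links. Thus $2a\le a+\nu-1$, so $a<\nu$. Including the marked classes, at most $3\nu$ classes are not leaves.

For a set $Y$ of leaves, let $\Gamma_Y$ be the graph whose nodes are the $c$ components of $T$. Its links are the links of $Q$ with no end in $Y$, with loops discarded. For a leaf $u$, let $d_u$ be the total weight in $Q$ from $u$ to the marked classes, and let $|u|$ be the number of original nodes in $u$.

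We choose $|T|-k'$ leaves one at a time. We keep $\Gamma_Y$ connected and maintain
$$\zeta_1(\Gamma_Y)\le\Big(1+\frac2\nu\Big)^{|Y|}\zeta_1(\Gamma_\emptyset),\qquad \frac{d_u}{|u|}\ge\frac D{2n}\quad(u\in Y). \tag{4}$$

For a leaf $u\notin Y$, let $N_u=\Gamma_Y-\Gamma_{Y\cup\{u\}}\succeq0$. Each link has two ends, so $\sum_uN_u\preceq2\Gamma_Y$. Call $u$ *bad* if
$$\operatorname{Tr}(\Gamma_Y^\dagger N_u)>\tfrac12\qquad\text{or}\qquad\operatorname{Tr}\big((\Gamma_Y^\dagger)^2N_u\big)>\zeta_1(\Gamma_Y)/\nu.$$
Summed over $u$, these traces are at most $2(c-1)$ and $2\zeta_1(\Gamma_Y)$, respectively. So at most $4\nu+2\nu$ leaves are bad. This averaging is the one used in backward elimination for matrix subset selection [13].

Let $X$ consist of the non-leaves, the bad leaves, and $Y$. Then $|X|\le10\nu$. Since Rule 3 fails, all resistances between different classes exceed $40\nu/D$. By (1), the links inside $X$ have total weight at most $D/4$. They contribute at most $D/2$ to the degrees of the marked classes. Hence
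$$\sum_{u\notin X}d_u\ge D/2.$$
As $\sum_u|u|\le n$, some leaf $u\notin X$ has $d_u/|u|\ge D/(2n)$. We add it to $Y$.

This leaf is not bad, so $N_u\preceq\frac12\Gamma_Y$ and the graph stays connected. The inequality $(1-x)^{-1}\le1+2x$ on $[0,\frac12]$ gives
$$(\Gamma_Y-N_u)^\dagger\preceq\Gamma_Y^\dagger+2\Gamma_Y^\dagger N_u\Gamma_Y^\dagger.$$
Taking traces shows that (4) is preserved. Rule 4 omits the links of $T$ at the chosen leaves, so it accepts exactly $k'$ links.

*Step 3: The final quotient.* Let $Q^*=L/(F\cup W)$ at termination. If Rule 1 ended the method, put $Y=\emptyset$ and define $\Gamma_\emptyset$ as above. The graph $Q^*$ consists of $\Gamma_Y$, the leaves in $Y$, and the links incident to those leaves.

Every link of $H$ lies within a component of $T$. So $\Gamma_\emptyset$ is a quotient of $L+L_H$. By Lemma 1(b), Lemma 1(c), (4), and $|Y|\le\nu$, all resistances in $\Gamma_Y$ are at most
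$$2\exp(2)\,\zeta_1(L+L_H)\le\Delta:=15\,\zeta_1(L+L_H).$$

Fix a node $o$ of $\Gamma_Y$. From $u\in Y$, send a unit flow along its links to marked classes, in proportion to their weights. This has energy $1/d_u$. Continue to $o$ within $\Gamma_Y$ by the corresponding mixture of unit electrical flows. By convexity, this part has energy at most $\Delta$. The two parts use disjoint links, so $R_{Q^*}(u,o)\le1/d_u+\Delta$.

The triangle inequality now gives
$$K(Q^*)\le\sum_{x\in\mathcal V}R_{Q^*}(x,o)\le n\Delta+\sum_{u\in Y}\frac{|u|}{d_u}.$$
The last sum is zero after Rule 1. After Rule 4 it is at most $2n\beta_\nu$, by (3) and (4).

*Step 4: Undoing the shorts.* Start from $L/F$, with the final $F$, and short the pairs of $W$ in the order in which they were recorded. By Rayleigh monotonicity, each pair has resistance at most $40\beta_\nu$ at its turn, where $\nu$ is the value at the time of recording. By Lemma 1(a), it lowers $K$ by at most $20n\beta_\nu$.

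All applications of Rules 3 and 4 have distinct values of $\nu$. Therefore (3) gives
$$K(L/F)\le n\Delta+160\,n\varrho_k(L).$$

Finally, short the links of $F$ one at a time in $L+L_F$. Each has resistance at most $1/\varpi(e)$ at its turn, and the result is $L/F$. Lemma 1(a) gives
$$\zeta_1(L+L_F)\le K(L/F)+\frac n2\sum_{e\in F}\frac1{\varpi(e)}.\qquad∎$$

**Remark 1.** Suppose that the candidates connect all nodes and that their weights tend to infinity. By (2) and Theorem 3, the limiting optimal value of $\zeta_1$ lies between $\varrho_k$ and $160n\varrho_k$. The order $n$ cannot be improved. To see this, apply Theorem 1 to one fixed unsatisfiable formula. The $|B|$ largest eigenvalues of $L$ are at least $2$, so $\varrho_k\le n$. The proof of part (b) gives cost $\Omega(n^2)$ whatever the candidate weights are.

## VII. An Approximation Algorithm

Theorem 3 pays $1/\varpi(e)$ for each link. This is too expensive when a good network relies on many weak links in parallel. We now show that a sufficient number of weak links can be kept outside the pruning step.

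Throughout this section, $S^*$ is an optimal set of $k$ links for $\zeta_1$. Put $A_*=L+L_{S^*}$ and $Z=\zeta_1(A_*)$.

### A. Local Search with Link Prices

For $A=L+L_S$ and a candidate $e$, define
$$\ell_e=\varpi(e)\,b_e^{\mathsf T}A^\dagger b_e,\qquad g_e=\varpi(e)\,\|A^\dagger b_e\|^2.$$
By the rank-one update formula, adding $e\notin S$ lowers $\zeta_1$ by $g_e/(1+\ell_e)$. For $e\in S$ we have $\ell_e<1$, because $L$ is connected, and removing $e$ raises $\zeta_1$ by $g_e/(1-\ell_e)$. Also,
$$\sum_{e\in S}g_e=\operatorname{Tr}\big((A^\dagger)^2L_S\big)\le\zeta_1(A). \tag{5}$$

Let $k_0$ be the largest integer in $[0,k]$ with $\varrho_{k-k_0}(L)\le2Z$. It exists by (2). Thus $k_0$ links can be withheld from the pruning step while keeping its spectral term of order $Z$. The next lemma shows that $k_0$ also bounds the redundancy of the optimal solution.

**Lemma 4.** *For $A=A_*$, we have $\sum_{e\in S^*}(1-\ell_e)\le2(k_0+1)$.*

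*Proof.* This is immediate if $k_0=k$. Otherwise let $j=k-k_0\ge1$. By maximality of $k_0$ and (2), we have $\varrho_{j-1}-\varrho_k>Z$. In particular, $j+1\le n$. This difference has at most $k_0+1$ terms, each at most $1/\lambda_{j+1}$. Hence $\lambda_{j+1}Z<k_0+1$.

Split the spectral decomposition of $L$ as $L_{\rm low}+L_{\rm high}$, where $L_{\rm low}$ carries $\lambda_2,\dots,\lambda_{j+1}$. Then $\operatorname{Tr}(A_*^\dagger L_{\rm low})\le\lambda_{j+1}Z$. Since $L_{\rm high}\preceq A_*$ has rank $n-1-j$, we also have $\operatorname{Tr}(A_*^\dagger L_{\rm high})\le n-1-j$. Therefore
$$\sum_{e\in S^*}\ell_e=n-1-\operatorname{Tr}(A_*^\dagger L)\ge j-(k_0+1)=k-2k_0-1.\qquad∎$$

Given a threshold $\theta>0$, assign each candidate the price
$$c_e=\min\{\theta,\ 1/\varpi(e)\},$$
and write $c(S)$ for the total price of $S$. Call $e$ *weak* if $1/\varpi(e)>\theta$, and *strong* otherwise. A strong link is *frozen* if $1/\varpi(e)\le\theta/(4000m)$.

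**Table III.** Local search at threshold $\theta$.

> *Start* with $S=\mathcal E_c$. Apply either move until neither is possible.
>
> 1. Add $e\notin S$ if this lowers $\zeta_1(L+L_S)$ by at least $2c_e$.
> 2. Remove a non-frozen $e\in S$ if this raises $\zeta_1(L+L_S)$ by at most $c_e/2$.

The comparison between a local and a global optimum below is in the spirit of the analysis of exchange methods for experimental design [14].

**Lemma 5.** *The search stops after at most $8000m^2$ moves. If*
$$2000Z\le\theta(k_0+1)<4000Z, \tag{6}$$
*then its output $S$ has at most $k_0$ weak links, and*
$$\zeta_1(L+L_S)\le443Z,\qquad\sum_{e\in S\ \rm strong}\frac1{\varpi(e)}\le2660Z.$$

*Proof.* Put $Z_0=\zeta_1(L+L_{\mathcal E_c})$. The quantity $\zeta_1(L+L_S)+c(S)$ starts at no more than $Z_0+m\theta$ and never falls below $Z_0$. Each move lowers it by at least $c_e/2\ge\theta/(8000m)$. This bounds the number of moves.

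Cauchy–Schwarz and $\|b_e\|^2=2$ give $\ell_e^2\le2\varpi(e)g_e$. Combining this with $c_e\le1/\varpi(e)$ and $1\le2(1-\ell_e)+\ell_e^2$, we obtain, for every $A$,
$$c_e\ell_e^2\le2g_e,\qquad c_e\le2(1-\ell_e)c_e+2g_e. \tag{7}$$

Write $x=\theta(k_0+1)/Z$. Sum the second inequality over $S^*$, with $A=A_*$. By Lemma 4 and (5),
$$c(S^*)\le(4x+2)Z. \tag{8}$$

From now on, $A=L+L_S$ is the output of the search. Write $y=\zeta_1(A)/Z$.

For a non-frozen $e\in S$, termination implies $(1-\ell_e)c_e<2g_e$. By (7), $c_e\le6g_e$. Thus (5) gives
$$\sum_{e\in S\ \text{not frozen}}c_e\le6yZ. \tag{9}$$

For $e\notin S$, termination implies $g_e<2c_e(1+\ell_e)$. By (7), $\ell_e^2<4(1+\ell_e)$. So $\ell_e<5$ and $g_e<12c_e$.

Now use the trace form of Cauchy–Schwarz, followed by $A_*\preceq A+L_{S^*\setminus S}$:
$$\zeta_1(A)^2\le\operatorname{Tr}(A_*^\dagger)\operatorname{Tr}\big((A^\dagger)^2A_*\big)\le Z\big(\zeta_1(A)+12c(S^*)\big).$$
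By (8), $y^2\le y+48x+24$. Since $2000\le x<4000$, this implies $y\le7\sqrt x<443$.

Each weak link has price $\theta$. By (9), the weak links of $S$ have total price at most
$$42\sqrt x\,Z<xZ=\theta(k_0+1).$$
So there are at most $k_0$ of them.

Each strong link has price $1/\varpi(e)$. The frozen ones contribute at most $\theta/4000\le Z$ in total. By (9), the others contribute at most $6\cdot443Z$. ∎

### B. Guaranteed Performance Bounds

The algorithm does not know $Z$ or $k_0$, so it tries a geometric range of thresholds.

**Table IV.** Growing a network by exactly $k$ links.

> For each power of two $\theta$ between $2000\,\zeta_1(L+L_{\mathcal E_c})/(k+1)$ and $4000\,\zeta_1(L)$:
>
> 1. Run the local search. Split its output into weak links $U$ and strong links $H$.
> 2. If $|U|>k$, skip this threshold. Otherwise apply Theorem 3 to the graph $L+L_U$, the set $H$, and the budget $k-|U|$, obtaining $F$.
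> 3. Complete $U\cup F$ arbitrarily to $k$ candidates.
>
> *Return* the resulting set $\hat S$ with the least value of $\zeta_1$.

**Theorem 4.** *On every instance, the algorithm in Table IV returns exactly $k$ candidates with*
$$\zeta_1(L+L_{\hat S})\le10^4\,nZ.$$
*The same set satisfies*
$$\rho(L+L_{\hat S})\le10^4\,\frac{n^2}{\kappa_n}\,\mathbf r_k^*$$
*for every norm-type measure $\rho$, where $\mathbf r_k^*$ is the optimum for that measure.*

*Proof.* We have $\zeta_1(L+L_{\mathcal E_c})\le Z\le\zeta_1(L)$ and $0\le k_0\le k$. So some tested threshold satisfies (6). For that threshold, $|U|\le k_0$, and hence
$$\varrho_{k-|U|}(L+L_U)\le\varrho_{k-k_0}(L)\le2Z.$$
Theorem 3 and Lemma 5 give
$$\zeta_1(L+L_{U\cup F})\le n\,(320+15\cdot443+1330)\,Z<10^4nZ.$$

Let $A_\rho$ be an optimal augmented network for $\rho$. Then $Z\le\zeta_1(A_\rho)$. By Lemma 2,
$$\rho(L+L_{\hat S})\le\zeta_1(L+L_{\hat S})\le10^4n\,\zeta_1(A_\rho)\le10^4\,\frac{n(n-1)}{\kappa_n}\,\mathbf r_k^*.\qquad∎$$

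### C. Computational Complexity

The number of thresholds is $O\big(1+\log(k\,\zeta_1(L)/\zeta_1(L+L_{\mathcal E_c}))\big)$, which is polynomial in the input length. Each threshold requires $O(m^2)$ local moves, fewer than $n$ merges, and fewer than $n$ leaf selections.

Every decision compares rational quantities obtained from pseudo-inverses or Schur complements of Laplacians whose weights are sums of input weights. Eigenvalues occur only in the analysis. The algorithm is therefore deterministic and runs in polynomial time in exact arithmetic.

Together, Theorems 2 and 4 identify $n^2/\kappa_n$ as the best polynomial-time factor for every norm-type measure. This is accurate up to $n^\varepsilon$ if P ≠ NP, and up to $O(\log^9n)$ under ETH.

## VIII. Examples

The two methods of [1] cannot replace Table IV. With weighted candidates, neither has a factor for $\zeta_1$ that is bounded by a function of $n$.

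**Example 1.** The greedy method repeatedly adds the link with the largest immediate gain. Let $L$ be the unit-weight path $1$–$2$–$3$, and let $k=2$. The candidates are $\{1,3\}$ with weight $w\ge1$, and $\{1,2\}$ and $\{2,3\}$ with weight $w^2$.

The first candidate gains $2w/(1+2w)\ge2/3$, while each of the others gains less than $2/3$. The greedy method therefore takes $\{1,3\}$ and ends with a node of degree $1+w$. Its cost is $\Omega(1/w)$. The other two links give cost $O(1/w^2)$.

**Example 2.** The linearization method takes the $k$ links with the largest values of $\varpi(e)\|L^\dagger b_e\|^2$. Let $L$ be the unit-weight complete graph on four nodes, and let $k=3$. The candidates are the triangle on $\{1,2,3\}$ with weights $2w$, and $\{3,4\}$ with weight $w$.

By symmetry of $L$, the method takes the triangle. This leaves $\lambda_2=4$, so its cost is at least $1/4$. A spanning tree of candidates has cost $O(1/w)$.

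## IX. Discussion and Conclusion

We have determined the approximability exponent of the network growing problem for all norm-type measures. Several questions remain outside these results.

*Restricted instances:* The hard instances use a restricted candidate set, a budget of order $n$, and weights that span a factor $n^5$. They do not rule out better factors for unit weights, or when every pair is available at a common weight.

*Cost and improvement:* Our factors compare final costs. The $1-1/e$ guarantee of [1] compares improvements over the original network. It applies to measures such as the logarithm of the uncertainty volume, which is not of norm type.

*Constants:* The constant $10^4$ has not been optimized, and Theorem 4 is a worst-case statement. We do not know whether a logarithmic factor can be saved in it.

## Appendix: Further Systemic Performance Measures

### A. Hardy–Schatten Norms

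For $2\le p\le\infty$, the $\mathcal H_p$-norm of the network equals $\zeta_{p-1}^{\,1-1/p}$ times a constant that depends only on $p$ [1, Appendix]. Approximation factors for $\zeta_{p-1}$ are therefore raised to the power $1-1/p$. Theorems 2 and 4 give the exponent
$$\Big(2-\frac1{p-1}\Big)\Big(1-\frac1p\Big)=2-\frac3p.$$

### B. Transient Output Covariance

Following [1], let $\tau_t(L)=\sum_{i\ge2}(1-e^{-\lambda_it})/(2\lambda_i)$.

**Theorem 5.** *The set $\hat S$ is within a factor $O(n)$ of optimal for $\tau_t$, for all $t>0$. If $t$ is part of the input, no polynomial-time algorithm has factor $n^{1-\varepsilon}$ for a fixed $\varepsilon>0$ unless P = NP.*

*Proof.* Every network satisfies $\tau_t\le\frac12\min\{nt,\zeta_1\}$. Let $A$ be optimal for $\tau_t$. If $\lambda_2(A)t\le1$, its first summand is at least $(1-1/e)t/2$, so every solution is within $O(n)$. Otherwise $\tau_t(A)\ge(1-1/e)\zeta_1(A)/2$, and Theorem 4 applies.

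For the lower bound, use Theorem 1 with $t=N^2$. A satisfiable formula gives optimal cost at most $2s^2n$. Each summand of $\tau_t$ decreases in $\lambda_i$, so an unsatisfiable formula gives cost at least $(1-e^{-96})N^2/192>N^2/200$. A factor $n^{1-\varepsilon}$ separates these cases once $n^\varepsilon>1600s^4$. This holds for some $N$ polynomial in $h$. ∎
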